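# A Noise Barrier for Compounded Secant and Alignment Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The HEGA optimizer reads two signals from consecutive gradients, a secant curvature and a cosine alignment. We study stochastic gradient descent when either signal is compounded into the step size through a smooth factor whose gain is bounded away from zero. HEGA's Newton-style scalar branch, run alone and without stabilizers, is such a rule. The objective is $L$-smooth and strongly convex with bounded condition number, steps are at most $1/(4L)$, and the dimension $d$ is large. The noise has size $\sigma$ and is rotation invariant, either Gaussian or confined to a thin shell.

For every deterministic schedule and $d\le T\le\exp(d^{1/12})$, we prove that, with high probability, a run started at error at least $\sigma^2/(Ld)$ keeps error $\Omega(\sigma^2/(Ld\log^2T))$ for $T$ steps. This is tight up to the logarithms. For thin-shell noise, an initial gradient of size $O(\sigma)$, and a suitable curvature floor, the secant branch with constant base step $1$ has expected error $\Theta\big((\sigma^2/L)(1/t+1/d)\big)$ at every time $t$.

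**Keywords:** stochastic gradient descent; secant curvature; Barzilai–Borwein step; gradient alignment; lower bounds.

## 1 Introduction

Stochastic gradient descent with a constant step stops improving at a noise floor. On strongly convex problems, a decreasing schedule removes the floor and gives error $O(1/T)$ [3]. Graia [5, Corollary 17] states the same two conclusions for HEGA. That paper also introduces a Newton-style branch, HEGA-N, which divides by the averaged secant curvature. It proposes further Barzilai–Borwein refinements and asks how robust its signals are to noise. We determine how far the stochastic guarantee can be carried in this direction.

The starting point is an identity. If $x_t=x_{t-1}-h_{t-1}g_{t-1}$, then the secant curvature is

$$H_t=\frac{\langle g_t-g_{t-1},\,x_t-x_{t-1}\rangle}{\|x_t-x_{t-1}\|^2}=\frac{1-\rho_t}{h_{t-1}},\qquad \rho_t=\frac{\langle g_t,g_{t-1}\rangle}{\|g_{t-1}\|^2}.\tag{1}$$

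When isotropic noise dominates, $\rho_t$ has size $d^{-1/2}$, so $H_t$ mostly reports the inverse of the previous step. Dividing by it compounds the noise, and $\log h_t$ behaves like a random walk. A schedule can change the drift of this walk but cannot cancel its fluctuations. In normalized units, halving an error $\varepsilon$ takes at least about $1/\varepsilon$ steps of size $O(\varepsilon)$, while the step wanders by a constant factor every $d$ iterations. This suggests a barrier at $\varepsilon\approx1/d$.

We prove that the barrier exists for well-conditioned strongly convex objectives under Gaussian or thin-shell isotropic noise in large dimension. Theorem 5 gives it up to a factor $\log^2T$, for horizons up to $\exp(d^{1/12})$. It holds on every such objective, for every schedule, and for a class of capped rules driven by either signal. Theorem 6 shows that, under thin-shell noise, the secant branch reaches the barrier with a constant base step. Its $1/t+1/d$ law holds at all times, in finite dimension, and without a quadratic model.

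The results cover the scalar branch and other compounded rules. They do not cover the full HEGA update, with its diagonal mixture, momentum, square root, and stabilizers.

## 2 Related Work

The secant step is due to Barzilai and Borwein [1]. Tan, Ma, Dai, and Qian [12] report that forming it from independent stochastic gradients works poorly, and they use epoch averages instead. Their equation (4.2) is an epoch version of (1). Their convergence theorem concerns a variance-reduced method. Recent guarantees for related methods rely on safeguards that bound the step [6], or on large batches or variance reduction [13]. We keep the noise level fixed and impose no lower bound on the step.

Kesten [7] and Delyon and Juditsky [4] use disagreement between consecutive gradients to advance through a prescribed sequence of steps, which preserves convergence. The closest work on compounded steps is by Plakhov and Cruz [10]. In one dimension, they multiply the step by one of two constants according to the sign of the product of consecutive gradients. They give conditions for divergence and for convergence to a point near a solution, and observe that precision is bought with speed. Theorem 5 gives a quantitative barrier for smooth rules in high dimension, with arbitrary time-dependent factors. It also covers a capped form of the multiplicative hypergradient rule of Baydin et al. [2].

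Two further ideas inform the proofs. Pesme, Dieuleveut, and Flammarion [9] show that noise overwhelms inner products of consecutive gradients when these are used as a convergence diagnostic. The concentration of the exponential of a random walk on few sites is the mechanism behind Sinai's localization [11]. We prove the form of this fact that we need in Lemma 8.

## 3 Preliminaries and Notation

Norms are Euclidean. Fix $K\ge1$. The positive constants $c$, $C$, and $d_0$, and those hidden in asymptotic notation, depend only on $K$. Their values may change from line to line.

### 3.1 Problem Setting and Assumptions

From a deterministic $x_0\in\mathbb R^d$, the iteration is

$$g_t=\nabla f(x_t)+\xi_t,\qquad x_{t+1}=x_t-h_tg_t,$$

where $h_t>0$ is a measurable function of $g_0,\dots,g_t$.

**Assumption 1 (Objective).** The function $f$ is $L$-smooth and $\mu$-strongly convex, with $L\le K\mu$. Its minimum is $f^*$.

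**Assumption 2 (Noise).** The $\xi_t$ are independent and identically distributed, and one of the following holds.

- (a) The law is rotation invariant, and $\big|\|\xi_t\|^2/\sigma^2-1\big|\le d^{-2/5}$ almost surely.
- (b) The law is $N(0,\sigma^2I/d)$.

Case (a) includes the uniform law on the sphere of radius $\sigma$.

### 3.2 Algorithmic Quantities

The two signals are the ratio $\rho_t$ in (1) and the cosine

$$\chi_t=\frac{\langle g_t,g_{t-1}\rangle}{\|g_t\|\,\|g_{t-1}\|}.$$

Both are defined almost surely when $d\ge2$.

## 4 Compounded Step Size Rules

The *secant branch* has decay $\gamma\in[0,1)$, curvature floor $\delta>0$, and a deterministic base schedule $\eta_t>0$:

$$V_0=\delta,\qquad V_t=\gamma V_{t-1}+(1-\gamma)\max\{H_t,\delta\},\qquad h_t=\eta_t/V_t.\tag{2}$$

This is HEGA-N [5, Appendix A] with all weight on the scalar branch and with no momentum, alignment modulation, stabilizers, or projection. For $\gamma=0$ and $\eta_t=1$, it is the Barzilai–Borwein step capped at $1/\delta$.

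**Definition 3 (Compounded rule).** A rule is *$K$-compounded* if $0<h_t\le1/(4L)$ and there are deterministic functions $\varphi_t\in C^3[-\frac12,\frac12]$ with the following properties.

1. $|\varphi_t'(0)|\ge1/K$, and the first three derivatives of $\varphi_t$ are bounded in absolute value by $K$.
2. $\log(h_t/h_{t-1})=\varphi_t(\rho_t)$ whenever $|\rho_t|\le\frac12$ and $\max\{h_{t-1},h_t\}\le1/(KL)$.

The rule may instead use $\chi_t$ in place of $\rho_t$ throughout.

The values $\varphi_t(0)$ are unrestricted and represent the schedule. One example is $h_t=\min\{h_{t-1}(1+\beta\chi_t),1/(4L)\}$ with fixed $\beta\in(0,1]$ and sufficiently large $K$. Some lower bound on the gain is necessary, since constant functions $\varphi_t$ give ordinary scheduled SGD.

**Proposition 4 (The secant branch is compounded).** *If $\gamma\le1-1/K$ and $4L\eta_t\le\delta\le KL$ for all $t$, then (2) is $16K^2$-compounded.*

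## 5 Theoretical Results

We state the lower bound and then the example that nearly attains it. The appendix contains the proofs.

### 5.1 A Lower Bound for Every Schedule

**Theorem 5 (Noise barrier).** *Let Assumptions 1 and 2 hold, with $d\ge d_0$ and $f(x_0)-f^*\ge\sigma^2/(Ld)$. For every $K$-compounded rule and every integer $T$ with $d\le T\le\exp(d^{1/12})$, with probability at least $1-1/T$,*

$$\min_{0\le t\le T}\big(f(x_t)-f^*\big)\ \ge\ \frac{c\,\sigma^2}{L\,d\log^2T}.$$

The schedule may depend on $f$, $\sigma$, $d$, and $T$. Since the bound concerns the best iterate, no stopping rule avoids it.

### 5.2 The Exact Order for a Constant Base Step

**Theorem 6 (Two-sided law).** *Let Assumptions 1 and 2(a) hold, with $d\ge d_0$ and $\|\nabla f(x_0)\|\le K\sigma$. Run (2) with $\eta_t\equiv1$, $\gamma\le1-1/K$, and $4L\le\delta\le KL$. Then for every $t\ge1$,*

$$c\,\frac{\sigma^2}{L}\Big(\frac1t+\frac1d\Big)\le\mathbb E\big[f(x_t)-f^*\big]\le C\,\frac{\sigma^2}{L}\Big(\frac1t+\frac1d\Big).$$

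*The same bounds hold for $\sigma^2\,\mathbb Eh_t$.*

In particular, $V_t\ge cL\min\{t,d\}$ with probability at least $1/2$. The bound $V_t\le\max\{\delta,L\}$ in [5, Proposition 8] is proved using exact gradients, and it does not extend to this noisy setting.

**Corollary 7 (The value of scheduling).** *Take the objective, noise, start, $\gamma$, and $\delta$ as in Theorem 6, with $f(x_0)-f^*\ge\sigma^2/(Ld)$. For $d_0\le d\le T\le\exp(d^{1/12})$,*

$$\frac{c\,\sigma^2}{Ld\log^2T}\le\inf_{(\eta_t)}\mathbb E\big[f(x_T)-f^*\big]\le\frac{C\sigma^2}{Ld},$$

*where the infimum is over deterministic schedules with $0<\eta_t\le\delta/(4L)$.*

This follows directly from Proposition 4 and the two theorems.

## 6 Discussion and Future Work

In the setting of Corollary 7, a constant base step gives error $O(1/t)$ for about $d$ steps. Over the rest of the stated horizon, no admissible schedule improves the error by more than $O(\log^2T)$. The $O(1/t)$ guarantee stated in [5] therefore cannot be extended to the unstabilized Newton-style branch with dimension-free constants.

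We have not closed the logarithmic gap or tracked the dependence on the condition number. The lower bound concerns individual iterates and does not apply to their averages. It also leaves out vanishing gains, anisotropic noise, and secants formed from a common sample. HEGA's own alignment factor multiplies the base step rather than the previous step, so it falls outside Definition 3.

## Appendix: Proofs of Theoretical Results

### A. Reduction and one-step estimates

*Proof of Proposition 4.* Since $V_t\ge\delta$, we have $h_t\le1/(4L)$. If $|\rho_t|\le\frac12$ and $h_{t-1}\le1/(2\delta)$, then (1) gives $H_t\ge\delta$. Hence

$$\log\frac{h_t}{h_{t-1}}=\log\frac{\eta_t}{\gamma\eta_{t-1}+1-\gamma}-\log(1-s_t\rho_t),\qquad s_t=\frac{1-\gamma}{\gamma\eta_{t-1}+1-\gamma}.$$

As $\eta_{t-1}\le K/4$, we have $1/(2K^2)\le s_t\le1$. The first three derivatives in $\rho_t$ are at most $16$. ∎

**Normalization.** Rescale $x$ by $4L/\sigma$ and $f$ by $4L/\sigma^2$. Then $\sigma=1$, $L=\frac14$, and $h_t\le1$, and we may take $\mu=1/(4K)$. Throughout, $d$ is sufficiently large in terms of $K$. Put $\iota=d^{-2/5}$, so that $\iota^3=o(1/d)$, and

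$$F_t=f(x_t)-f^*,\quad p_t=\|\nabla f(x_t)\|^2,\quad b_t=\langle\nabla f(x_t),\xi_t\rangle,\quad r_t=\frac{p_t+b_t}{\|g_t\|^2}.$$

Then $2\mu F_t\le p_t\le F_t/2$.

**Noise.** Write $\xi_t=R_tw_t/\|w_t\|$ with $w_t\sim N(0,I)$. In case (a), $R_t$ is independent of $w_t$. In case (b), $R_t=\|w_t\|/\sqrt d$. Let $\mathcal F_t$ be generated by $(R_u,w_u)_{u\le t}$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

Set $e_t=g_{t-1}/\|g_{t-1}\|$, with $e_0$ any fixed unit vector, and define

$$\zeta_t=\langle\xi_t,e_t\rangle,\qquad Z_t=\langle w_t,e_t\rangle.$$

Each $Z_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$. The good event is

$$\mathcal G_t=\Big\{|b_t|\le\iota\sqrt{p_t},\ \ |\zeta_t|\le\iota,\ \ \big|\|w_t\|^2/d-1\big|\le\iota\Big\}.$$

Standard spherical and chi-square tail bounds give $\Pr(\mathcal G_t^c\mid\mathcal F_{t-1})\le6e^{-d^{1/5}/8}$. The event is invariant under $w_t\mapsto-w_t$, so quantities odd in $w_t$ remain conditionally centered when restricted to it. On $\mathcal G_t$ we have $|R_t^2-1|\le\iota$, $\|g_t\|^2\ge\frac12$, and $\zeta_t=(1+O(\iota))Z_t/\sqrt d$.

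**One step.** Let $\lambda_t\in[\mu,L]$ be the secant curvature of the exact gradient between $x_t$ and $x_{t+1}$. For some $\lambda_t'\in[\mu,L]$,

$$F_{t+1}=F_t-h_t(p_t+b_t)+\tfrac12\lambda_t'h_t^2\|g_t\|^2,\tag{3}$$

$$\rho_{t+1}=r_t-\lambda_th_t+\zeta_{t+1}/\|g_t\|.\tag{4}$$

Since $\iota h\sqrt p\le\mu h^2/8+2\iota^2p/\mu$, on $\mathcal G_t$ we have

$$F_{t+1}\ge(1-h_t/2-\iota^2/\mu)F_t+\mu h_t^2/8.\tag{5}$$

We will use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $x$ with probability at most $1/x$.

### B. A Gaussian inequality

**Lemma 8.** *Let $a>0$ and $\psi(x)=ax-x^2$. There are $\beta_a,C_a>0$ such that every Gaussian $U$ with variance $v$, whatever its mean, satisfies*

$$\mathbb E\exp\psi(e^U)\le1+C_ae^{-\beta_av}.$$

*Proof.* Let $G(u)=\exp\psi(e^u)-1$ and $u_0=\log a$. The function $G$ is positive below $u_0$, negative above $u_0$, and tends to $-1$ at $+\infty$. Also $G(u)\le C_a\min\{e^{u-u_0},1\}$. Thus

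$$I=\int_{-\infty}^{u_0}G(u)e^{(u_0-u)/2}\,du<\infty.$$

Choose $D\ge1$ with $\int_{u_0}^{u_0+D}|G|\ge2I$, and put $k_0=1/(4D)$. By enlarging $C_a$, we may assume $v\ge2D^2$. Let $k=(u_0-\mathbb EU)/v$.

If $k>k_0$, split according to whether $U\le u_0-k_0v/2$. This gives $\mathbb EG(U)\le C_a(e^{-k_0v/2}+e^{-k_0^2v/8})$.

If $k\le k_0$, use the formula

$$\frac{\pi(u)}{\pi(u_0)}=\exp\Big(-k(u-u_0)-\frac{(u-u_0)^2}{2v}\Big)$$

for the density $\pi$ of $U$. The ratio is at most $e^{(u_0-u)/2}$ below $u_0$ and at least $\frac12$ on $[u_0,u_0+D]$. Hence $\mathbb EG(U)\le\pi(u_0)(I-I)=0$. ∎

### C. Proof of the noise barrier

*Proof of Theorem 5.* Set

$$\ell=\log T,\quad a=64+\frac{512}{\mu},\quad B=\max\{1,2K^2/\beta_a\},\quad n=\lceil Bd\ell\rceil,\quad\varepsilon=\frac1{4n\ell}.$$

We show that $F_t>\varepsilon$ for all $t\le T$ with probability at least $1-1/T$. Since $\log d\le\ell\le d^{1/12}$, as $d\to\infty$ we have, uniformly in $T$,

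$$\varepsilon\le\iota^2=o(\sqrt\varepsilon),\qquad n\varepsilon+n\iota^3+\iota^2\sqrt{n\ell}+\iota\ell=o(1).\tag{6}$$

*Step 1: four likely events.* Each of the following fails with probability at most $T^{-2}$. Intervals are sets of consecutive integers in $[1,T]$.

(i) All of $\mathcal G_0,\dots,\mathcal G_T$ hold.

(ii) Put $\tilde h_t=h_{t-1}e^{\varphi_t(0)}$ and $\Delta_t=\tilde h_tb_t\mathbf 1\{\mathcal G_t,\ F_t\le3\varepsilon\}$. For every interval $I$,

$$\sum_I\Delta_t\le2\iota\sum_I\tilde h_t^2+3\iota\varepsilon\ell.$$

Indeed, $\Delta_t$ is conditionally symmetric and bounded by the predictable quantity $2\iota\sqrt\varepsilon\,\tilde h_t$. So $\exp\sum\big(\Delta_t/(\iota\varepsilon)-2\tilde h_t^2/\varepsilon\big)$ is a supermartingale. Apply Ville's inequality at level $T^3$ from each starting time.

(iii) Put $z_t=\zeta_t/R_{t-1}$ if the rule uses $\rho_t$, and $z_t=\zeta_t/R_t$ if it uses $\chi_t$. Uniformly over intervals of length at most $2n$, each of the sequences

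$$\varphi_t'(0)\Big(z_t-\frac{Z_t}{\sqrt d}\Big)\mathbf 1_{\mathcal G_{t-1}\cap\mathcal G_t},\qquad\varphi_t''(0)\frac{Z_t^2-1}{2d}\mathbf 1_{\mathcal G_t},\qquad\varphi_t'(0)\,b_{t-1}\mathbf 1\{\mathcal G_{t-1},\ F_{t-1}\le3\varepsilon\}$$

has sum $o(1)$. To see this, note that all terms are $O(\iota^2)$. The first and third sequences are martingale differences, the third after shifting the filtration. The second has conditional mean $O(\iota^3)$. The Azuma–Hoeffding inequality and a union bound show that the sums are $O(\iota^2\sqrt{n\ell}+n\iota^3)$.

(iv) Put $A_t=\varphi_t(0)+\varphi_t''(0)/(2d)$ and $I_j=[jn,(j+1)n)$. For $j\ge1$ define

$$y_j=h_{(j-1)n}\sum_{t\in I_j}\exp\sum_{u=(j-1)n+1}^{t}\Big(A_u+\frac{\varphi_u'(0)Z_u}{\sqrt d}\Big).$$

For every progression $\mathcal J=\{j_0,j_0+2,\dots,j_1\}\subset[1,T]$,

$$\sum_{j\in\mathcal J}\psi(4\ell y_j)<4\ell.$$

To bound the failure probability, write $y_j=\hat y_je^{S_j}$, where $S_j=\sum_{u=(j-1)n+1}^{jn}\varphi_u'(0)Z_u/\sqrt d$. The variable $S_j$ is Gaussian with variance at least $B\ell/K^2$, and it is independent of $(\mathcal F_{(j-1)n},\hat y_j)$. Lemma 8 gives

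$$\mathbb E\big[e^{\psi(4\ell y_j)}\mid\mathcal F_{(j-1)n}\big]\le1+CT^{-2}\le1+1/T.$$

Since $y_j$ is $\mathcal F_{(j+1)n}$-measurable, the products of $e^{\psi(4\ell y_j)}/(1+1/T)$ along $j_0,j_0+2,\dots$ form a supermartingale. Ville's inequality and a union bound over $j_0$ give failure probability at most $eT^{-3}$.

Assume from now on that all four events hold. Suppose, for a contradiction, that there is a first time $\tau\le T$ with $F_\tau\le\varepsilon$.

*Step 2: the last crossing.* We have $F_0\ge4/d\ge2\varepsilon$. Let $s<\tau$ be the last time before $\tau$ with $F_s\ge2\varepsilon$. For $s\le t<\tau$ we have $F_{t+1}<2\varepsilon$, so (5) gives $h_t\le C\sqrt\varepsilon$. Applying (5) at time $s$ now gives $F_{s+1}\ge(1-o(1))F_s$. Hence $F_{s+1}\ge3\varepsilon/2$ and $F_s\le3\varepsilon$. Put $W=[s+1,\tau)$.

For $s\le t<\tau$ we have $b_t=O(\iota^2)$ and $\|g_t\|=R_t(1+O(\iota^2))$. By (4) and $\chi_t=\rho_t\|g_{t-1}\|/\|g_t\|$, the signal used at a time $t\in W$ equals

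$$z_t+b_{t-1}+O(\varepsilon+h_{t-1}+\iota^3).$$

This is $O(\iota)$, so the relation in Definition 3 applies and $h_t=(1+O(\iota))\tilde h_t$. Taylor's formula, with $z_t^2=Z_t^2/d+O(\iota^3)$, gives

$$\log\frac{h_t}{h_{t-1}}=A_t+\frac{\varphi_t'(0)Z_t}{\sqrt d}+\mathcal E_t+O(\varepsilon+h_{t-1}+\iota^3),\qquad t\in W,\tag{7}$$

where $\mathcal E_t$ is the sum of the three terms in (iii).

*Step 3: the crossing needs many small steps.* For $t\in W$ we have $p_t\le\varepsilon$. By (6), also

$$h_tb_t\le\Delta_t+C\iota^2\sqrt\varepsilon\,h_t\le\Delta_t+\varepsilon h_t.$$

Sum (3) over $I=[u,v)\subset W$ and use (ii). This gives

$$\frac\mu8\sum_Ih_t^2\le F_v-F_u+\frac\varepsilon4+2\varepsilon\sum_Ih_t.\tag{8}$$

For $I=W$, the difference $F_v-F_u$ is at most $-\varepsilon/2$. Therefore

$$Y:=\sum_Wh_t\ge\frac18,\qquad\sum_Wh_t^2\le\frac{16\varepsilon Y}{\mu}.\tag{9}$$

If $I\subset W$ has length at most $2n$, then (8) and Cauchy–Schwarz give $(\sum_Ih_t)^2\le Cn\varepsilon(1+\sum_Ih_t)$. Thus, uniformly over such intervals,

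$$\sum_Ih_t=o(1).\tag{10}$$

*Step 4: comparison with the Gaussian walk.* Call $j$ interior if $I_{j-1}\cup I_j\subset W$. By (6), (10), and (iii), the last two terms of (7) have partial sums $o(1)$ over $((j-1)n,(j+1)n)$. So for interior $j$, the number $y_j$ is within a factor $2$ of $\sum_{I_j}h_t$.

The part of $W$ outside the interior blocks is covered by two subintervals of $W$ of length at most $2n$. By (9) and (10), the interior $y_j$ therefore sum to at least $Y/4$. One parity class $\mathcal J$ of interior indices then satisfies

$$\sum_{\mathcal J}y_j\ge\frac Y8,\qquad\sum_{\mathcal J}y_j^2\le4n\sum_Wh_t^2\le\frac{16Y}{\mu\ell}.$$

It follows that

$$\sum_{\mathcal J}\psi(4\ell y_j)\ge4\ell Y\Big(\frac a8-\frac{64}\mu\Big)=32\ell Y\ge4\ell,$$

which contradicts (iv). ∎

### D. Step size estimates for a constant base step

We now work under the assumptions of Theorem 6. Replace $L$ by $\delta/4$ and $K$ by $K^2$ before normalizing, so that $\delta=1$. Put

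$$\theta=1-\gamma,\qquad\varepsilon_t=\frac1{t+1}+\frac1d.$$

The trajectory is bounded. If $\|\nabla f(x_t)\|\ge10$, then (3) and $\|\xi_t\|\le2$ give $F_{t+1}\le F_t$. Otherwise $\|\nabla f(x_{t+1})\|\le13$. Hence $F_t,p_t\le C$ for all $t$.

On $\mathcal G_t$ it follows that $1-r_t=(R_t^2+b_t)/\|g_t\|^2\in[c,1+C\iota]$. Inserting or removing good-event indicators changes the expectation of a bounded quantity by $O(d^{-2})$. We repeatedly use $\iota^2\sqrt p\le\iota p+\iota^3$. By (1) and (4),

$$V_{t+1}=(1-\theta)V_t+\theta\max\Big\{\lambda_t+V_t\Big(1-r_t-\frac{\zeta_{t+1}}{\|g_t\|}\Big),\,1\Big\}.\tag{11}$$

Let $\bar V_t$ be the value of $V_t$ with $\zeta_t$ replaced by $0$, and put $\bar h_t=1/\bar V_t\le1$. This is $\mathcal F_{t-1}$-measurable. On $\mathcal G_{t-1}$ we have $\bar V_t\ge cV_{t-1}$ and $|V_t-\bar V_t|\le C|\zeta_t|V_{t-1}$. Therefore

$$h_t=(1+O(\iota))\bar h_t\quad\text{on }\mathcal G_{t-1}\cap\mathcal G_t.\tag{12}$$

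At $t=0$, take $\bar h_0=1$ and let $\mathcal G_{-1}$ be the whole space.

**Lemma 9 (A predictable majorant).** *There are $\mathcal F_{t-1}$-measurable variables $Q_t$ such that $V_t\le CQ_t$, $\ \mathbb E\sqrt{Q_t}\le C\varepsilon_t^{-1/2}$, and*

$$c\,\mathbb Ep_t\le C\,\mathbb Eh_t+C\iota^3+\mathbb E\log Q_t-\mathbb E\log Q_{t+1}.\tag{13}$$

*Proof.* On $\mathcal G_t$ define

$$M_t=1-\theta r_t,\qquad k_t=\frac1{M_t\|g_t\|},\qquad N_t=1-\theta k_{t-1}\zeta_t.$$

Off $\mathcal G_t$ define $M_t=C_1(1+1/\|g_t\|)$, $k_t=1$, and $N_t=C_1$, for a large constant $C_1$. Set $k_{-1}=1$. Then $M_t\ge c$, $\ c\le k_t\le C$, and $\frac12\le N_t\le C$.

By (11), $V_{t+1}\le1+V_t\big[1-\theta+\theta(1-r_t-\zeta_{t+1}/\|g_t\|)_+\big]$. The bracket equals $M_tN_{t+1}$ on $\mathcal G_t\cap\mathcal G_{t+1}$. It is at most $C$ on $\mathcal G_t$, and always at most $1+C/\|g_t\|$. So for large $C_1$ it is always at most $M_tN_{t+1}$.

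Set $Q_0=1$, $Q_{t+1}=M_tV_t$, and $X_t=M_tN_t$. Since $Q_t\ge c$,

$$V_t\le N_tQ_t+1\le CQ_t,\qquad Q_{t+1}\le X_tQ_t+M_t.\tag{14}$$

Projecting $g_t$ onto a hyperplane orthogonal to $\nabla f(x_t)$ gives $\mathbb E_t\|g_t\|^{-2}\le2(d-2)/(d-3)$. By Cauchy–Schwarz, $\mathcal G_t^c$ thus contributes $O(d^{-2})$ to $\mathbb E_tM_t$ and to $\mathbb E_tX_t$. On $\mathcal G_t$,

$$X_t-1=-\theta\frac{p_t+b_t}{1+p_t}-\theta k_{t-1}\zeta_t+O(\iota p_t+\iota^3).$$

This expression is bounded and equals $-\theta k_{t-1}\zeta_t+O(\sqrt{p_t}+\iota^3)$. Symmetry and $\mathbb E_t[\zeta_t^2\mathbf 1_{\mathcal G_t}]\ge1/(2d)$ give

$$\mathbb E_tM_t\le C,\qquad\mathbb E_t[X_t-1]\le-cp_t+C\iota^3,\qquad\mathbb E_t\min\{(X_t-1)^2,1\}\ge\frac cd-Cp_t.\tag{15}$$

Now (13) follows from $\log(Q_{t+1}/Q_t)\le X_t-1+M_t/Q_t$ and $1/Q_t\le Ch_t$.

For the moment bound, fix $T$. Put $\Lambda=1/\varepsilon_T$, $\phi_t=\sqrt{Q_t+\Lambda}$, and $q_t=Q_t/(Q_t+\Lambda)$. By (14),

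$$\phi_{t+1}\le\phi_t\sqrt{1+q_t(X_t-1)}+\frac{M_t}{2\sqrt\Lambda}.$$

For $y\ge-1$ and $0<c_0\le\frac1{12}$, we have $\sqrt{1+y}\le1+y/2-c_0\min\{y^2,1\}$. Apply this with (15), taking $c_0$ small enough that the terms in $p_t$ have nonpositive sum. We obtain

$$\mathbb E_t\phi_{t+1}\le\phi_t(1-cq_t^2/d+C\iota^3)+C/\sqrt\Lambda.$$

Either $q_t\ge\frac12$ or $\phi_t\le\sqrt{2\Lambda}$. Since $\iota^3=o(1/d)$ and $\Lambda\le d$, both cases give

$$\mathbb E_t\phi_{t+1}\le(1-c/d)\phi_t+C/\sqrt\Lambda.$$

Iterating, $\mathbb E\phi_T\le\sqrt{1+\Lambda}+C\min\{T,d\}/\sqrt\Lambda\le C\sqrt\Lambda$. ∎

The next lemma shows that a decrease in the objective offsets any growth of the step.

**Lemma 10 (Joint potential).** *For $\Phi_t=h_t+\theta(1+\mu)F_t$,*

$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-c\,\mathbb Eh_t^2+C/d^2.$$

*Proof.* We omit the subscript $t$. Put $D=1-\theta+\theta(1-r+\lambda h)$, which is at least $c$ on $\mathcal G_t$. By (11), $V_{t+1}\ge V(D-\theta\zeta_{t+1}/\|g\|)$. Expand the reciprocal on $\mathcal G_t\cap\mathcal G_{t+1}$. The term linear in $\zeta_{t+1}$ is centered, so

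$$\mathbb Eh_{t+1}\le\mathbb E[\mathbf 1_{\mathcal G_t}h/D]+C\,\mathbb Eh/d+C/d^2.$$

On $\mathcal G_t$, the number $\Gamma=1/(1-r)$ satisfies

$$\Gamma=1+p+b+O(\iota p+\iota^3),\qquad\Gamma=(1+O(\iota))\|g\|^2,\qquad\frac{\Gamma}{1+\lambda h\Gamma}\ge1-\lambda h-C\iota.$$

Convexity of the reciprocal gives

$$\frac1D\le1-\theta+\theta\Big(\Gamma-\frac{\lambda h\Gamma^2}{1+\lambda h\Gamma}\Big)\le1+\theta(p+b)+C(\iota p+\iota^3)-\theta h\|g\|^2(\lambda-\lambda^2h-C\iota).$$

Put $\lambda''=2\lambda-\lambda'$. Then

$$\tfrac12\lambda''h^2\|g\|^2=f(x_t)-f(x_{t+1})-\langle\nabla f(x_{t+1}),x_t-x_{t+1}\rangle.$$

Strong convexity gives $\lambda''\ge\mu$. For a convex $L$-smooth function, the right side is at least $\|\nabla f(x_{t+1})-\nabla f(x_t)\|^2/(2L)$ [8, Theorem 2.1.5]. Hence $\lambda''\ge\lambda^2/L=4\lambda^2$, and

$$\lambda-\lambda^2h-\tfrac12(1+\mu)\lambda'\ge\tfrac14\lambda''-\tfrac18\mu\ge\tfrac18\mu.$$

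Adding $\theta(1+\mu)$ times (3) to the bound for $h_{t+1}$ now gives

$$\mathbb E\Phi_{t+1}-\mathbb E\Phi_t\le-\theta\mu\,\mathbb E[h(p+b)]+C\iota\,\mathbb E[hp]-c\,\mathbb Eh^2+C\,\mathbb Eh/d+C/d^2.$$

By (12) and symmetry, $|\mathbb E[hb]|\le C\iota\,\mathbb E[hp]+C\iota^3\mathbb Eh+C/d^2$. The terms in $\mathbb E[hp]$ therefore have nonpositive sum. Finally, $Ch/d\le ch^2/2+C'/d^2$. ∎

### E. Proof of the two-sided law

*Proof of Theorem 6.*

*Step 1: upper bounds.* Let $T\ge8$, $n=\lfloor\min\{T,d\}/4\rfloor$, $s=T-2n$, and $\varepsilon=\varepsilon_T$. Then

$$\varepsilon\le\varepsilon_s\le2\varepsilon,\qquad c\le n\varepsilon\le C,\qquad n/d^2\le\varepsilon.$$

Put $y=1+\mathbb E\Phi_s/\varepsilon$. Summing Lemma 10 and applying Cauchy–Schwarz gives

$$\sum_{s\le t<T}\mathbb Eh_t^2\le Cy\varepsilon,\qquad\sum_{s\le t<T}\mathbb Eh_t\le C\sqrt y.$$

So some $\tau\in[s+n,T)$ has $\mathbb Eh_\tau\le C\varepsilon\sqrt y$. Lemma 9 and Jensen's inequality give

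$$\mathbb E\log Q_s\le\log(C/\varepsilon),\qquad-\mathbb E\log Q_\tau\le\log(C\varepsilon\sqrt y).$$

Summing (13) over $[s,\tau)$ yields $\sum_{s\le t<s+n}\mathbb Ep_t\le C\sqrt y$. Since $F_t\le Cp_t$, some $u\in[s,s+n)$ has $\mathbb E\Phi_u\le C\varepsilon\sqrt y$. Lemma 10 carries this bound to time $T$ at cost $Cn/d^2\le C\varepsilon$.

Thus $Y_t=\mathbb E\Phi_t/\varepsilon_t$ satisfies $Y_T\le C\sqrt{1+2Y_s}$ with $s<T$. Also $Y_t\le C$ for $t<8$. Strong induction gives $\sup_tY_t\le C$, which proves both upper bounds.

*Step 2: lower bound on the step.* Lemma 9 and Markov's inequality give $\Pr(h_t\ge c\varepsilon_t)\ge0.9$. Hence $\mathbb Eh_t\ge c\varepsilon_t$. By (12) and Step 1, also

$$\Pr(\bar h_t\ge c\varepsilon_t)\ge\tfrac56,\qquad\mathbb E\bar h_t\le C\varepsilon_t.\tag{16}$$

*Step 3: lower bound on the error.* Fix $T\ge1$ and write $\varepsilon=\varepsilon_T$. Let $\omega>0$ be a small constant, chosen below. If $\varepsilon>\omega$, then (5) and Step 2 give $\mathbb EF_T\ge c\varepsilon^2\ge c\omega\varepsilon$.

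Suppose that $\varepsilon\le\omega$. Put $\nu=\omega\varepsilon$ and $J_t=\nu/(\nu+F_t)$. On $\mathcal G_{t-1}\cap\mathcal G_t$, equations (3) and (12) give

$$F_{t+1}\ge(1-\tfrac23\bar h_t)F_t-\bar h_tb_t+\tfrac15\mu\bar h_t^2-C\iota^3\bar h_t.$$

Since $\nu\ge\omega/d$, we have $C\iota^3\le2\nu/3$ for large $d$. Therefore $\nu+F_{t+1}\ge P_t-\bar h_tb_t$, where

$$P_t=(1-\tfrac23\bar h_t)(\nu+F_t)+\tfrac15\mu\bar h_t^2$$

is $\mathcal F_{t-1}$-measurable. As $P_t\ge F_t/3$, on $\mathcal G_t$ we have

$$(\bar h_tb_t)^2/P_t\le\tfrac32\iota^2\bar h_t^2\le\tfrac1{10}\mu\bar h_t^2<P_t.$$

Averaging $1/(P_t-\bar h_tb_t)$ over the two signs of $w_t$ gives $1/\big(P_t-(\bar h_tb_t)^2/P_t\big)$. With $v_t=\mu\bar h_t^2J_t/(10\nu)$, we conclude that

$$\mathbb EJ_{t+1}\le\mathbb E\frac{J_t}{1-\frac23\bar h_t+v_t}+\frac C{d^2}\le\mathbb E\frac{J_t}{1+v_t}+2\,\mathbb E\bar h_t+\frac C{d^2}.$$

Now let $T/2\le t<T$. If $\mathbb EJ_t\ge\frac12$, then $\Pr(J_t\ge\frac14)\ge\frac13$. By (16), with probability at least $\frac16$ we then have both $J_t\ge\frac14$ and $v_t\ge c\varepsilon/\omega$. Hence there are constants $c_2,C_2$, independent of $\omega$, such that

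$$\mathbb EJ_{t+1}\le\mathbb EJ_t+C_2\varepsilon-\frac{c_2\varepsilon}{\omega}\mathbf 1\{\mathbb EJ_t\ge\tfrac12\}.$$

Choose $\omega=\min\{\frac18,\ \frac1{4C_2},\ \frac{c_2}{C_2+4}\}$. In this time range, $\mathbb EJ_t$ falls by at least $4\varepsilon$ whenever it is at least $\frac12$, and it never rises by more than $\frac14$ in one step. The range contains $\lfloor T/2\rfloor\ge1/(4\varepsilon)$ steps. So $\mathbb EJ_t$ is below $\frac12$ at some time in the range, and it stays at most $\frac34$ from then until $T$. Therefore

$$\mathbb EF_T\ge\nu\,\mathbb E[1-J_T]\ge\omega\varepsilon/4.$$

Undoing the normalization completes the proof. ∎
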